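\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bn}{\mathbf{n}}
\newcommand{\bk}{\mathbf{k}}

\title{A Short Proof of the Characterization of\\ Roughly Weighted Hierarchical Simple Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hameed and Slinko determined which nonweighted hierarchical simple games, disjunctive or conjunctive, are roughly weighted. We give a short, self-contained proof of their characterization. Two ways of exchanging players in a single losing coalition bound the weight of a top-level player from below and from above, and the list of games is read off by comparing the two bounds. We also restore a family of three-level games that was left out of the final statement in the arXiv version of their paper.
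\end{abstract}

\section{Introduction}

Organizations often let a few senior members do what would otherwise take a larger group. Suppose a firm has two directors, two managers and two clerks. Its safe may be opened by both directors, or by three people none of whom is a clerk, or by any four people. No allocation of votes describes this rule exactly. Indeed, the staff can be split into two authorized groups (the directors and the rest), and also into two unauthorized groups (each with one person of every rank). But votes come close. Give one vote to each director and manager and none to the clerks. Then a group with more than two votes is authorized and a group with fewer than two is not.

Rules of this kind are \emph{simple games} (von Neumann and Morgenstern, 1944), known in secret sharing as access structures. Our example is a \emph{disjunctive hierarchical} game in the sense of Simmons (1990): there is a threshold for each rank, and reaching one threshold is enough. In the \emph{conjunctive} games of Tassa (2007) all thresholds have to be reached. The example is also \emph{roughly weighted} (Taylor and Zwicker, 1999; Gvozdeva and Slinko, 2011), which means that votes decide everything except ties.

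Beimel, Tassa and Weinreb (2008) found the weighted disjunctive hierarchical games without dummies. Gvozdeva, Hameed and Slinko (2013) reproved their result combinatorially, allowed dummies, and treated conjunctive games by duality. The roughly weighted hierarchical games were then classified by Hameed and Slinko (2012).\footnote{All numbers of statements and all comparisons refer to the arXiv version of that paper. We have not been able to consult the journal version of 2015.} Their proof builds on the weighted classification and on a structural theorem for complete games. It passes to subgames and reduced games, solves systems of inequalities for two and for three levels, and excludes further levels separately. This takes about twenty auxiliary statements.

This paper proves the characterization directly from the definitions. Necessity is one argument with two cases, valid for any number of levels, and sufficiency needs two systems of weights. The list we obtain differs from the printed disjunctive list by one omitted family, which contains the example above (Remark~\ref{rem:omitted}).

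Several ingredients are borrowed. The losing coalition $M$ that we use is the shift-maximal one identified by Gvozdeva et al.\ (2013). Trading one senior player for two junior ones underlies their certificates of nonweightedness, and also those of O'Dwyer and Slinko (2016). Hameed and Slinko (2012, Proposition~5) apply this trade to $M$ to show that certain weights are positive. The averaging in Lemma~\ref{lem:average} and, up to scaling, the weights in Proposition~\ref{prop:suff} are theirs as well. Our contribution is to play this trade against the opposite one, in which a senior player replaces all junior members of $M$. The two resulting inequalities leave no slack, and this determines the parameters of the game.

\section{Preliminaries}

\subsection{Simple Games and Hierarchical Games}

A \emph{simple game} on a finite set $P$ of players declares each subset of $P$, called a \emph{coalition}, to be winning or losing, in such a way that supersets of winning coalitions win. If players are given weights, $w(X)$ denotes the total weight of a coalition $X$.

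\begin{definition}
A simple game is \emph{roughly weighted} if there are nonnegative weights and a real quota $q$, not all zero, such that $w(X)\ge q$ for all winning $X$ and $w(X)\le q$ for all losing $X$. These numbers form a \emph{rough representation}. The game is \emph{weighted} if one can moreover have $w(X)<q$ for all losing $X$.
\end{definition}

Let $P$ be partitioned into nonempty \emph{levels} $P_1,\ldots,P_m$ of sizes $\bn=(n_1,\ldots,n_m)$. For a coalition $X$ we write $x_i=|X\cap P_i|$.

\begin{definition}\label{def:hier}
Let $\bk=(k_1,\ldots,k_m)$ be integers with $1\le k_1\le n_1$. A coalition $X$ \emph{reaches the $i$th threshold} if $x_1+\cdots+x_i\ge k_i$. In the \emph{disjunctive} hierarchical game $H_\exists(\bn,\bk)$ a coalition wins if it reaches some threshold. In the \emph{conjunctive} game $H_\forall(\bn,\bk)$ it wins if it reaches all of them. We require
\begin{equation}\label{eq:canon}
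0<k_i-k_{i-1}<n_i\qquad(1<i\le m),
\end{equation}
except that we also allow $k_m=k_{m-1}+n_m$ in a disjunctive game and $k_m=k_{m-1}$ in a conjunctive game. In these exceptional cases the game \emph{has dummies}. A disjunctive game \emph{has passers} if $k_1=1$.
\end{definition}

These are the canonical parameters of Gvozdeva et al.\ (2013), in terms of which Hameed and Slinko state their theorems. In all these games $\emptyset$ loses and $P$ wins. Hence every rough representation satisfies $0\le q\le w(P)$, and so $w(P)>0$.

\begin{lemma}\label{lem:average}
A roughly weighted hierarchical game has a rough representation in which all players of level $i$ have the same weight $w_i$, for every $i$.
\end{lemma}

\begin{proof}
Permuting the weights within levels turns a rough representation into another one with the same quota and the same total weight. Take the average over all such permutations.
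\end{proof}

\subsection{Some Weighted Games}

\begin{lemma}\label{lem:weighted}
The game $H_\exists(\bn,\bk)$ is weighted if $m=1$, or if $m=2$ and $k_2-k_1$ equals $1$ or $n_2-1$.
\end{lemma}

\begin{proof}
Put $k=k_1$. For $m=1$ take unit weights and quota $k$. If $k_2=k+1$, take weights $(k+1,k)$. Winning coalitions weigh at least $k(k+1)$, and a losing one weighs $k|X|+x_1\le k^2+k-1$. If $k_2=k+n_2-1$, then $X$ wins exactly when $x_1\ge k$ or $(x_1,x_2)=(k-1,n_2)$, that is, when $n_2x_1+x_2\ge n_2k$.
\end{proof}

\section{Roughly Weighted Disjunctive Games. Two Exchanges}\label{sec:exchange}

In this section and in Sections~\ref{sec:nec} and~\ref{sec:suff}, $H=H_\exists(\bn,\bk)$ has no passers and no dummies. Put
\[
a_1=k_1-1,\qquad a_i=k_i-k_{i-1}\quad(1<i\le m),\qquad b_i=n_i-a_i\quad(1\le i\le m).
\]
All these integers are positive, by $2\le k_1\le n_1$ and \eqref{eq:canon}. Fix a coalition $M$ with $a_i$ players of level $i$ for each $i$, so that $b_i$ players of level $i$ stay outside it. The coalition $M$ has exactly $k_i-1$ players in the first $i$ levels. Thus it loses, missing every threshold by one.

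\begin{lemma}\label{lem:exchange}
Let $w_1,\ldots,w_m$ be the level weights of a rough representation of $H$. Then:
\begin{enumerate}
\item[(A)] $w_i\ge a_{i+1}w_{i+1}+\cdots+a_mw_m$ for all $i<m$. In particular, $w_1\ge\cdots\ge w_m$ and $w_1>0$.
\item[(B)] Any $s+1$ players outside $M$ together weigh at least as much as any $s$ players of $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
An exchange of players that makes $M$ winning cannot decrease its weight. For (A), add a player of level $i$ and remove all players of levels $i+1,\ldots,m$. The result reaches the $i$th threshold. So $w_1$ is the largest weight, and it is positive because $w(P)>0$. For (B), add the $s+1$ players and remove the $s$ players. The result reaches the last threshold.
\end{proof}

\section{The Characterization}

\subsection{Necessity}\label{sec:nec}

\begin{proposition}\label{prop:nec}
Let $H=H_\exists(\bn,\bk)$ have no passers and no dummies. If $H$ is roughly weighted but not weighted, then one of the following holds:
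\begin{enumerate}
\item[(R1)] $m=3$ and $a_2=b_3=1$;
\item[(R2)] $m=2$, $a_2=2$, $b_2\ge2$, and at least one of $a_1=1$, $b_2=2$ is true;
\item[(R3)] $m=3$, $a_1=a_2=a_3=b_2=1$ and $b_3\ge2$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:weighted}, either $m\ge3$, or $m=2$ and $a_2,b_2\ge2$. Take level weights as in Lemma~\ref{lem:average}.

\smallskip\noindent\textbf{Case 1: $b_m=1$.} Then $m\ge3$. Apply (A) with $i=1$, and apply (B) to a member of $M$ of level~$1$ and two outsiders of levels $m-1$ and $m$:
\begin{equation}\label{eq:chain1}
(a_2+\cdots+a_{m-1})\,w_{m-1}+w_m\;\le\;\sum_{i=2}^m a_iw_i\;\le\; w_1\;\le\; w_{m-1}+w_m .
\end{equation}
As $0<w_1\le 2w_{m-1}$, the two ends give $a_2+\cdots+a_{m-1}\le1$. So $m=3$ and $a_2=1$, which is (R1).

\smallskip\noindent\textbf{Case 2: $b_m\ge2$.} Now both outsiders can be taken from level $m$. Since $a_2+\cdots+a_m\ge2$, we get
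\begin{equation}\label{eq:chain2}
2w_m\;\le\;(a_2+\cdots+a_m)\,w_m\;\le\;\sum_{i=2}^m a_iw_i\;\le\; w_1\;\le\;2w_m .
\end{equation}
Equality holds throughout and $w_1>0$. After scaling, therefore,
\[
w_1=2,\qquad w_2=\cdots=w_m=1,\qquad a_2+\cdots+a_m=2 .
\]
Three players of weight $1$ are lighter than two of weight $2$. So (B) with $s=2$ shows that $a_1=1$ or $b_2+\cdots+b_m\le2$. For $m=2$ this is (R2).

Otherwise $m=3$ and $a_2=a_3=1$, and $b_2+b_3\ge3$ forces $a_1=1$. Then $w(M)=4$ and $k_2=3$. Three players of level~$2$ would form a winning coalition lighter than $M$. Hence $n_2=2$, that is, $b_2=1$, which is (R3).
\end{proof}

\subsection{Sufficiency}\label{sec:suff}

\begin{proposition}\label{prop:suff}
If $H=H_\exists(\bn,\bk)$ has no passers and no dummies and satisfies (R1), (R2) or (R3), then it is roughly weighted.
\end{proposition}

\begin{proof}
Put $k=k_1$. In case (R1) we have $k_2=k+1$ and $k_3=k+n_3$. Reaching any threshold requires $x_1+x_2\ge k$, and a losing coalition has $x_1+x_2\le k$. So we may take weights $(1,1,0)$ and quota $k$.

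In cases (R2) and (R3) we have $k_m=k+2$. Give weight $2$ to level~$1$ and weight $1$ to the other levels, so that $w(X)=x_1+|X|$, and take quota $2k$. A losing coalition weighs at most $(k-1)+(k+1)=2k$. A coalition reaching the first threshold weighs at least $2k$. So does a coalition reaching the last, because it has $|X|\ge k+2$ and $x_1\ge k-2$. The latter inequality is trivial for $k=2$, and for $k>2$ it follows from $m=2$ and $n_2=4$. Finally, in case (R3) a coalition reaching the middle threshold has $|X|\ge3$ and, as $n_2=2$, also $x_1\ge1$. It weighs at least $4=2k$.
\end{proof}

\subsection{Main Results}

We number the cases as in Theorems~7 and~8 of Hameed and Slinko (2012). For $m>1$ let $\bn'$ and $\bk'$ be $\bn$ and $\bk$ with their last entries deleted.

\begin{theorem}\label{thm:disj}
A nonweighted disjunctive hierarchical game $H=H_\exists(\bn,\bk)$ is roughly weighted if and only if one of the following holds:
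\begin{enumerate}
\item[(i)] $k_1=1$;
\item[(ii)] $\bk=(2,4)$, $n_1\ge2$ and $n_2\ge4$;
\item[(iii)] $\bk=(k,k+2)$, $2<k\le n_1$ and $n_2=4$;
\item[(iv)] $\bk=(2,3,4)$, $n_1\ge2$, $n_2=2$ and $n_3\ge3$;
\item[(v)] $\bk=(k,k+1,k+2)$, $2\le k\le n_1$, $n_2\ge2$ and $n_3=2$;
\item[(vi)] $\bk=(k,k+1,k+n_3)$, $2\le k\le n_1$, $n_2\ge2$ and $n_3\ge3$;
\item[(vii)] $k_m=k_{m-1}+n_m$, and $H_\exists(\bn',\bk')$ satisfies one of (i)--(vi).
\end{enumerate}
\end{theorem}

\begin{proof}
If $k_1=1$, losing coalitions avoid level~$1$. So the weights $(1,0,\ldots,0)$ with quota $0$ form a rough representation.

Conditions (ii)--(vi) exclude passers and dummies, and they restate (R1)--(R3) in terms of $\bn$ and $\bk$. Indeed, (R1) is (v) when $a_3=1$ and (vi) when $a_3\ge2$; (R2) is (ii) when $a_1=1$ and (iii) when $a_1\ge2$; and (R3) is (iv). With Propositions~\ref{prop:nec} and~\ref{prop:suff}, this proves the theorem for all games without dummies.

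Now let $k_m=k_{m-1}+n_m$. A coalition reaching the last threshold also reaches the previous one. So $X$ wins in $H$ exactly when $X\setminus P_m$ wins in $H'=H_\exists(\bn',\bk')$, a game without dummies. A representation of $H'$, exact or rough, extends to $H$ by zero weights. In particular, $H'$ is nonweighted. Conversely, a rough representation of $H$ restricts to one of $H'$. The restriction is not identically zero: if $q=0$, then the players of $P_m$, who lose on their own, all have weight $0$. Thus $H$ is roughly weighted if and only if $H'$ is, which gives (vii).
\end{proof}

\begin{remark}\label{rem:nonweighted}
None of the games in (ii)--(vi) is weighted. For a weighted game the averaging of Lemma~\ref{lem:average} preserves $w(M)<q$, so the exchanges of Lemma~\ref{lem:exchange} give strict inequalities. This is impossible in \eqref{eq:chain1} for (R1), and in \eqref{eq:chain2} for (R2) and (R3).
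\end{remark}

\begin{remark}\label{rem:omitted}
Theorem~7 of Hameed and Slinko (2012) has $k>2$ in (v). It therefore omits the games with $\bk=(2,3,4)$ and $n_3=2$, which are roughly weighted and not weighted. The example in the Introduction is the one with $\bn=(2,2,2)$. The omission is only in the final statement, since their Lemma~6 does find these games. Otherwise the two lists agree.
\end{remark}

\begin{theorem}\label{thm:conj}
A nonweighted conjunctive hierarchical game $H=H_\forall(\bn,\bk)$ is roughly weighted if and only if one of the following holds:
\begin{enumerate}
\item[(i)] $k_1=n_1$;
\item[(ii)] $\bk=(n_1-1,n_1+n_2-3)$, $n_1\ge2$ and $n_2\ge4$;
\item[(iii)] $\bk=(k,k+2)$, $1\le k<n_1-1$ and $n_2=4$;
\item[(iv)] $\bk=(n_1-1,n_1,n_1+n_3-1)$, $n_1\ge2$, $n_2=2$ and $n_3\ge3$;
\item[(v)] $\bk=(k,k+n_2-1,k+n_2)$, $1\le k<n_1$, $n_2\ge2$ and $n_3=2$;
\item[(vi)] $\bk=(k,k+n_2-1,k+n_2)$, $1\le k<n_1$, $n_2\ge2$ and $n_3\ge3$;
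\item[(vii)] $k_m=k_{m-1}$, and $H_\forall(\bn',\bk')$ satisfies one of (i)--(vi).
\end{enumerate}
\end{theorem}

\begin{proof}
Like Hameed and Slinko, we use the duality of Gvozdeva et al.\ (2013), which we verify here. Put $k_i^*=n_1+\cdots+n_i-k_i+1$. Then $1\le k_1^*\le n_1$ and
\[
k_i^*-k_{i-1}^*=n_i-(k_i-k_{i-1}).
\]
So $H^*=H_\exists(\bn,\bk^*)$ satisfies Definition~\ref{def:hier}, and it has dummies exactly when $H$ does. A coalition $X$ reaches $k_i^*$ if and only if $P\setminus X$ misses $k_i$. Hence $X$ wins in $H^*$ if and only if $P\setminus X$ loses in $H$.

Replacing $q$ by $w(P)-q$ therefore turns rough representations of either game into those of the other. Likewise, weights that strictly separate winning from losing coalitions in one game do so in the other, so $H^*$ is nonweighted. Apply Theorem~\ref{thm:disj} to $H^*$ and substitute $k_i=n_1+\cdots+n_i-k_i^*+1$. Each case becomes the case with the same number above.
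\end{proof}

\begin{remark}
The family of Remark~\ref{rem:omitted} appears here as $k=n_1-1$ in (v), which also merges cases (va) and (vb) of Hameed and Slinko's Theorem~8. We have corrected two further slips in that statement. The conditions $n_2\ge3$ and $n_3\ge3$ are interchanged between (vb) and (vi), and (vi) lacks the relation $k_2-k_1=n_2-1$ obtained in their proof.
\end{remark}

\section{Conclusion and Further Research}

Consider a roughly weighted disjunctive hierarchical game without passers and dummies. A player of the first level weighs at least as much as all lower-level members of $M$ together, and no more than any two players outside $M$. This is why such a game has at most three levels, and it accounts for nearly all the restrictions in the characterization. The argument depends on one losing coalition missing all the thresholds by a single player. It would be interesting to know whether similar exchanges can classify the roughly weighted games in which disjunctive and conjunctive conditions are mixed.

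\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}

\item Beimel, A., Tassa, T., and Weinreb, E. (2008). Characterizing ideal weighted threshold secret sharing. \emph{SIAM Journal on Discrete Mathematics}, 22(1), 360--397.

\item Gvozdeva, T., Hameed, A., and Slinko, A. (2013). Weightedness and structural characterization of hierarchical simple games. \emph{Mathematical Social Sciences}, 65, 181--189. Preprint arXiv:1103.2487.

\item Gvozdeva, T., and Slinko, A. (2011). Weighted and roughly weighted simple games. \emph{Mathematical Social Sciences}, 61, 20--30.

\item Hameed, A., and Slinko, A. (2012). Roughly weighted hierarchical simple games. arXiv:1205.2152. Journal version: \emph{International Journal of Game Theory}, 44 (2015), 295--319.

\item von Neumann, J., and Morgenstern, O. (1944). \emph{Theory of Games and Economic Behavior}. Princeton University Press.

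\item O'Dwyer, L., and Slinko, A. (2016). Growth of dimension in complete simple games. arXiv:1605.05114.

\item Simmons, G. J. (1990). How to (really) share a secret. In \emph{Advances in Cryptology, CRYPTO '88} (pp.~390--448). Springer.

\item Tassa, T. (2007). Hierarchical threshold secret sharing. \emph{Journal of Cryptology}, 20, 237--264.

\item Taylor, A., and Zwicker, W. (1999). \emph{Simple Games}. Princeton University Press.

\end{list}

\end{document}
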